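# A short proof of a corrected convergence theorem for an inertial forward-backward splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of strong convergence for an inertial algorithm of Abass, Aremu, Jolaoso and Mewomo in real Hilbert spaces. The algorithm seeks a point that solves a split general system of variational inequalities, minimizes a convex function and is fixed by quasi-nonexpansive mappings $T_1,\dots,T_N$. Their theorem is false as printed. We prove it under two further assumptions: each $I-T_i$ is demiclosed at $0$, and the ratio $\alpha_n/\lambda_n$ of the anchoring weight to the relaxation parameter tends to $0$. The original argument relies on the first assumption and on a stronger form of the second, and examples on the real line show that neither can be omitted. The proof rests on one application of the variance identity. It needs neither an a priori bound on the iterates nor an auxiliary lemma on real sequences.

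**Keywords.** Halpern iteration; inertial algorithm; quasi-nonexpansive mapping; split system of variational inequalities.

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, the sets $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed and convex, and $D:H_1\to H_2$ is bounded and linear. The split feasibility problem of Censor and Elfving [6] asks for a point of $C\cap D^{-1}(Q)$. The problem studied here replaces the two constraints by systems of variational inequalities, and adds a minimization problem and a fixed point problem.

We write $F(T)$ for the fixed point set of a mapping $T$, and $\rightharpoonup$ for weak convergence. With all points taken in the domain of $T$, we call $T$

- *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$;
- *quasi-nonexpansive* if $F(T)\neq\emptyset$ and $\|Tx-q\|\le\|x-q\|$ whenever $q\in F(T)$;
- *$a$-inverse strongly monotone*, where $a>0$, if $\langle Tx-Ty,x-y\rangle\ge a\|Tx-Ty\|^2$.

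We call $I-T$ *demiclosed at $0$* if $v_n\rightharpoonup q$ and $v_n-Tv_n\to0$ imply $Tq=q$.

For a proper, convex, lower semicontinuous $f:H_1\to(-\infty,\infty]$ and $\mu>0$, the minimizers of $f$ are the fixed points of the resolvent
$$J^f_\mu x=\operatorname*{argmin}_{y\in H_1}\Big\{f(y)+\frac1{2\mu}\|y-x\|^2\Big\}.$$

Let $X$ be either $C$ or $H_1$, and let $Y$ be either $Q$ or $H_2$. Let $A,B:X\to H_1$ and $\bar A,\bar B:Y\to H_2$ be inverse strongly monotone with constants $a,b,\bar a,\bar b$. Fix $s\in(0,2a)$, $t\in(0,2b)$, $\bar s\in(0,2\bar a)$ and $\bar t\in(0,2\bar b)$. Ceng, Wang and Yao [5] studied the pairs $(x,y)\in C\times C$ with
$$\langle sAy+x-y,\,v-x\rangle\ge0,\qquad \langle tBx+y-x,\,v-y\rangle\ge0\qquad(v\in C).\tag{1.1}$$
In the split version, due to Siriyan and Kangtunyakarn [15], the pair $(\bar x,\bar y)=(Dx,Dy)$ must also lie in $Q\times Q$ and satisfy
$$\langle \bar s\bar A\bar y+\bar x-\bar y,\,v-\bar x\rangle\ge0,\qquad \langle \bar t\bar B\bar x+\bar y-\bar x,\,v-\bar y\rangle\ge0\qquad(v\in Q).\tag{1.2}$$
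A solution of (1.1)–(1.2) is determined by its first component, and $\Omega\subset H_1$ denotes the set of these first components. The associated mappings are
$$G_C=P_C(I-sA)P_C(I-tB),\qquad G_Q=P_Q(I-\bar s\bar A)P_Q(I-\bar t\bar B),$$
where $P_K$ is the metric projection onto $K$.

Abass, Aremu, Jolaoso and Mewomo combined these mappings with an inertial step and the anchoring of Halpern [8], and asserted the following.

**Statement 1.1** ([1, Theorem 3.1]). *With the data above, let $T_1,\dots,T_N:C\to C$ be quasi-nonexpansive, and suppose that*
$$\Gamma:=\bigcap_{i=1}^NF(T_i)\cap\Omega\cap F(J_\mu^f)\ne\emptyset .$$
*Starting from $u,x_1\in C$ and $x_0\in H_1$, let*
$$\begin{cases}y_n=J^f_\mu\big(x_n+\theta_n(x_n-x_{n-1})\big),\\ u_n=G_C\big(y_n-\eta_nD^*(I-G_Q)Dy_n\big),\\ x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nP_C\big(I-\lambda_n\sum_{i=1}^Nk_i(I-T_i)\big)u_n.\end{cases}\tag{1.3}$$
*Here the $k_i>0$ have sum $1$, the numbers $\alpha_n,\beta_n,\gamma_n\ge0$ have sum $1$, $0\le\theta_n\le\theta<1$, and $0<e\le\eta_n\le g$ with $g\|D\|^2<1$. Assume that*

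(i) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(ii) *$0<\lambda_n<1$ and $\sum_n\lambda_n=\infty$;*

(iii) *$0<\liminf\gamma_n\le\limsup\gamma_n<1$;*

(iv) *$\sum_n\theta_n\|x_n-x_{n-1}\|<\infty$.*

*Then $x_n\to P_\Gamma u$ in norm.*

In [1] the domains are $X=C$ and $Y=Q$, so (1.3) presupposes that the arguments of $G_C$ and $G_Q$ lie in these sets. We likewise take the sequences to be well defined. This is automatic when $X=H_1$ and $Y=H_2$.

**Statement 1.1 is false**, as Examples 4.2 and 4.3 show. The proof in [1] passes from its equation (3.18), which amounts to $\lambda_n\|u_n-\sum_ik_iT_iu_n\|\to0$, to the claim that weak cluster points are fixed by every $T_i$. It invokes the demiclosedness of $I-T_i$, which is not among the hypotheses. It also discards the factor $\lambda_n$, as one may when $\liminf\lambda_n>0$. We prove the statement assuming demiclosedness and the weaker condition $\alpha_n/\lambda_n\to0$, with no other restriction.

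The proofs known to us for theorems of this kind first bound the iterates. They then estimate the residuals, derive a recursion containing $\langle u-p,x_{n+1}-p\rangle$ with $p=P_\Gamma u$, and appeal to a result on real sequences. In [1] that result is Xu's lemma [16], combined with Maingé's separate treatment [11] of non-monotone sequences. The lemmas of Saejung and Yotkaew [14] and of He and Yang [9] package these two devices, and another known shortcut absorbs the residuals, divided by $\alpha_n$, into Xu's lemma. A recent argument in $\mathbb R^n$ uses a different scalar lemma [2, Lemma 3.1].

Our proof removes both the boundedness argument and the scalar lemma. A single inequality shows that each step either contracts the distance to $p$, up to the inertial error, or lands in the ball with centre $u$ and radius $\|u-p\|$ with small residuals. This ball meets $\Gamma$ only at $p$, and convergence follows by induction.

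Two ingredients have clear precedents. The use of this ball to turn weak convergence into strong convergence comes from Haugazeau-type hybrid methods; see [3, 12]. Sorting the indices by comparing a residual with a multiple of $\alpha_n$ occurs in [7, proof of Theorem 3.1]. Our contribution is the observation that the variance identity, centred at $x_{n+1}$, supplies the contraction, the ball and the residual bounds together.

## 2. Preliminaries

The facts in this section are known (see [3]), and we include the short proofs. Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. A point $z\in K$ equals $P_Kx$ exactly when
$$\langle x-z,v-z\rangle\le0\qquad(v\in K).\tag{2.1}$$

If $\bar v=\sum_jc_jv_j$ is a finite convex combination and $p\in H$, the *variance identity* reads
$$\|\bar v-p\|^2+\sum_jc_j\|v_j-\bar v\|^2=\sum_jc_j\|v_j-p\|^2.\tag{2.2}$$
To see it, expand $\|(v_j-\bar v)+(\bar v-p)\|^2$ and note that the weighted cross terms sum to zero.

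If $T:K\to H$ is quasi-nonexpansive, then
$$F(T)=\bigcap_{x\in K}\{q\in K:\|Tx-q\|\le\|x-q\|\},$$
where the inclusion $\supset$ follows by taking $x=q$. After squaring, each inequality is affine in $q$, so $F(T)$ is closed and convex.

We call $U:K\to H$ *averaged* if, for some $c>0$,
$$\|Ux-Uy\|^2+c\,\|(x-Ux)-(y-Uy)\|^2\le\|x-y\|^2\qquad(x,y\in K).\tag{2.3}$$

**Lemma 2.1.**

(a) *The mappings $J^f_\mu$, $P_C(I-tB)$, $P_Q(I-\bar t\bar B)$, $G_C$ and $G_Q$ are averaged.*

(b) (Browder [4]) *If $U:K\to H$ is nonexpansive, then $I-U$ is demiclosed at $0$.*

*Proof.* (a) The optimality condition for $J=J^f_\mu$ is
$$\langle x-Jx,v-Jx\rangle\le\mu\big(f(v)-f(Jx)\big)\qquad(v\in H_1).$$
Take $v=Jy$, exchange $x$ and $y$, and add. This gives $\langle(x-Jx)-(y-Jy),Jx-Jy\rangle\ge0$, which is (2.3) with $c=1$. Projections are resolvents of indicator functions, so they are averaged too.

Expanding the square shows that $I-sA$ satisfies (2.3) with $c=2a/s-1$, and similarly for $B,\bar A,\bar B$. Finally, if two mappings satisfy (2.3) with constants $c_1,c_2$, their composition does so with $\frac12\min\{c_1,c_2\}$: add the two inequalities and use $\|v+w\|^2\le2\|v\|^2+2\|w\|^2$.

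(b) Let $v_n\rightharpoonup q$ and $v_n-Uv_n\to0$. Then $q\in K$, the sequence $\{v_n\}$ is bounded, and $\|v_n-Uq\|\le\|v_n-q\|+o(1)$. Hence
$$\|q-Uq\|^2=\|v_n-Uq\|^2-\|v_n-q\|^2-2\langle v_n-q,q-Uq\rangle\le o(1).\qquad\square$$

The next lemma is a form of the fixed point reformulation in [5, 15].

**Lemma 2.2.** *If $\Omega\neq\emptyset$, then $\Omega=F(G_C)\cap D^{-1}(F(G_Q))$.*

*Proof.* Put $V=P_C(I-tB)$ and $W=P_Q(I-\bar t\bar B)$. By (2.1), the pair $(x,y)$ solves (1.1)–(1.2) exactly when
$$G_Cx=x,\qquad y=Vx,\qquad G_QDx=Dx,\qquad Dy=WDx.$$
It remains to show that $G_Cx=x$ and $G_QDx=Dx$ imply $DVx=WDx$. Fix $p\in\Omega$. Since $\|x-p\|=\|G_Cx-G_Cp\|\le\|Vx-Vp\|$, inequality (2.3) for $V$ forces $Vx-Vp=x-p$. In the same way, $WDx-WDp=Dx-Dp$. As $DVp=WDp$, the claim follows. $\square$

## 3. Main results

**Theorem 3.1.** *Assume the hypotheses of Statement 1.1, and in addition that*

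(v) *$I-T_i$ is demiclosed at $0$ for each $i$;*

(vi) *$\alpha_n/\lambda_n\to0$, as is the case whenever $\liminf\lambda_n>0$.*

*Then the sequence $\{x_n\}$ given by (1.3) converges strongly to $P_\Gamma u$.*

*Proof.* By Section 2, $\Gamma$ is closed and convex. Put $p=P_\Gamma u$ and
$$\varepsilon_n=\theta_n\|x_n-x_{n-1}\|,\qquad \rho_n=\|x_n-p\|+\varepsilon_n,$$
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad r_n=(I-G_Q)Dy_n,\qquad z_n=y_n-\eta_nD^*r_n.$$
Thus $y_n=J^f_\mu w_n$, $u_n=G_Cz_n$ and $\|w_n-p\|\le\rho_n$.

**Step 1: the inequality.** Since $G_Q$ is nonexpansive and fixes $Dp$, we have $\|Dy_n-Dp-r_n\|\le\|Dy_n-Dp\|$. Equivalently, $\|r_n\|^2\le2\langle D^*r_n,y_n-p\rangle$. Therefore
$$\|z_n-p\|^2\le\|y_n-p\|^2-\eta_n\big(1-\eta_n\|D\|^2\big)\|r_n\|^2,$$
the usual estimate for split problems (cf. [13]). Adding (2.3) for $J_\mu^f$ and for $G_C$, we obtain a constant $c>0$, independent of $n$, such that
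$$\|u_n-p\|^2\le\rho_n^2-cR_n,\qquad R_n:=\|w_n-y_n\|^2+\|r_n\|^2+\|z_n-u_n\|^2.\tag{3.1}$$

The points $u_n$ and $T_iu_n$ lie in the convex set $C$. The projection in the last line of (1.3) therefore has no effect, and $x_{n+1}$ is the convex combination
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n(1-\lambda_n)u_n+\sum_{i=1}^N\gamma_n\lambda_nk_i\,T_iu_n.$$
Apply (2.2) to it and drop the term containing $\|u_n-x_{n+1}\|^2$. Using $\|x_n-p\|\le\rho_n$, $\|T_iu_n-p\|\le\|u_n-p\|$ and (3.1), we get
$$\|x_{n+1}-p\|^2+E_n\le(1-\alpha_n)\rho_n^2+\alpha_n\|u-p\|^2,\tag{3.2}$$
where
$$E_n:=\alpha_n\|u-x_{n+1}\|^2+\beta_n\|x_n-x_{n+1}\|^2+\gamma_n\lambda_n\sum_{i=1}^Nk_i\|T_iu_n-x_{n+1}\|^2+c\gamma_nR_n.$$

**Step 2: for each $\delta>0$ and all large $n$,**
$$\|x_{n+1}-p\|\le\max\big\{\delta,\ \sqrt{1-\alpha_n}\,\rho_n\big\}.\tag{3.3}$$
Suppose that (3.3) fails for infinitely many $n$, and consider only these indices. By (3.2),
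$$E_n<\alpha_n\|u-p\|^2.\tag{3.4}$$
In particular $\alpha_n>0$ and $\|u-x_{n+1}\|<\|u-p\|$. Expanding the square of the last inequality gives
$$\delta^2<\|x_{n+1}-p\|^2<2\langle u-p,\,x_{n+1}-p\rangle.\tag{3.5}$$
These points $x_{n+1}$ lie in a ball, so we may pass to a subsequence along which $x_{n+1}\rightharpoonup q$.

By (i) and (iii), $\beta_n$ and $\gamma_n$ are eventually bounded away from $0$. Hence (3.4) and (vi) give
$$x_n-x_{n+1}\to0,\qquad R_n\to0,\qquad T_iu_n-x_{n+1}\to0.$$
Also $\|x_n-w_n\|=\varepsilon_n\to0$ and $y_n-z_n=\eta_nD^*r_n\to0$. So the difference of any two neighbours in the list
$$T_iu_n,\quad x_{n+1},\quad x_n,\quad w_n,\quad y_n,\quad z_n,\quad u_n$$
tends to $0$. All of them therefore converge weakly to $q$, and $Dy_n\rightharpoonup Dq$.

Since $R_n\to0$, Lemma 2.1(b) yields $J^f_\mu q=q$, $G_QDq=Dq$ and $G_Cq=q$. Since $u_n-T_iu_n\to0$, condition (v) yields $T_iq=q$. Thus $q\in\Gamma$ by Lemma 2.2. Now (3.5) and (2.1) give $\delta^2\le2\langle u-p,q-p\rangle\le0$, a contradiction.

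**Step 3: conclusion.** Fix $\delta>0$, and let $m$ be so large that (3.3) holds for all $n\ge m$. Induction on $n\ge m$ gives
$$\|x_n-p\|\le\delta+\|x_m-p\|\prod_{j=m}^{n-1}\sqrt{1-\alpha_j}+\sum_{j=m}^{n-1}\varepsilon_j.$$
The product tends to $0$ because $\sum_j\alpha_j=\infty$. Hence $\limsup_n\|x_n-p\|\le\delta+\sum_{j\ge m}\varepsilon_j$. Let $m\to\infty$, using (iv), and then let $\delta\to0$. $\square$

The same proof identifies exactly when the conclusion of Statement 1.1 holds.

**Corollary 3.2.** *Under the hypotheses of Statement 1.1 alone, $x_n\to P_\Gamma u$ if and only if every weak subsequential limit of $\{x_n\}$ lies in $\bigcap_iF(T_i)$.*

*Proof.* Necessity is clear. For sufficiency, note that (v) and (vi) served only to show that $T_iq=q$ in Step 2, where $q$ is a weak subsequential limit of $\{x_n\}$. $\square$

Related necessary and sufficient conditions for Halpern-type sequences appear in [10].

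**Corollary 3.3.** *The conclusion of Statement 1.1 holds if, in addition to its hypotheses, the $T_i$ are nonexpansive and $\alpha_n/\lambda_n\to0$.*

*Proof.* Condition (v) follows from Lemma 2.1(b). $\square$

## 4. The application and examples

### 4.1. The split feasibility problem

The following is the corrected form of [1, Theorem 4.1].

**Theorem 4.1.** *Let $f$, the mappings $T_i$ and the parameters be as in Statement 1.1, and let $\{x_n\}$ be given by (1.3) with $P_C,P_Q$ in place of $G_C,G_Q$. Suppose that (i)–(vi) hold and that*
$$\Gamma:=\bigcap_{i=1}^NF(T_i)\cap C\cap D^{-1}(Q)\cap F(J^f_\mu)\neq\emptyset.$$
*Then $x_n\to P_\Gamma u$ in norm.*

*Proof.* Take $X=H_1$ and $Y=H_2$, and let $A,B,\bar A,\bar B$ vanish. Then $G_C=P_C$, $G_Q=P_Q$ and $\Omega=C\cap D^{-1}(Q)$, so Theorem 3.1 applies. $\square$

### 4.2. The counterexamples

In both examples, $H_1=H_2=C=Q=\mathbb R$ and $D=I$, while $f,A,B,\bar A,\bar B$ vanish. We take $N=2$, $T_1=T_2=T$, $u=2$ and
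$$k_1=k_2=\eta_n=\gamma_n=\frac12,\qquad\theta_n=0,\qquad\alpha_n=\frac1{2(n+1)},\qquad\beta_n=\frac12-\alpha_n.$$
Then $u_n=y_n=x_n$ and $\Gamma=F(T)$, and (1.3) becomes
$$x_{n+1}=2\alpha_n+(1-\alpha_n-\gamma_n\lambda_n)x_n+\gamma_n\lambda_nTx_n.\tag{4.1}$$

**Example 4.2** (condition (vi) cannot be omitted). Let $T=0$, $\lambda_n=1/(n+1)$ and $x_1=1$. All hypotheses of Statement 1.1 hold, and so does (v). Since $\gamma_n\lambda_n=\alpha_n$, formula (4.1) gives $x_n=1$ for every $n$, whereas $\Gamma=\{0\}$.

**Example 4.3** (condition (v) cannot be omitted). Let $Tx=1$ for $x>1$ and $Tx=0$ for $x\le1$. Then $F(T)=\{0\}$ and $|Tx|\le|x|$, so $T$ is quasi-nonexpansive. Let $\lambda_n=1/2$ and $x_1=2$. All hypotheses of Statement 1.1 hold, and so does (vi). If $x_n>1$, then
$$x_{n+1}=2\alpha_n+\big(\tfrac34-\alpha_n\big)x_n+\tfrac14>1.$$
Thus $x_n>1$ for every $n$, whereas $\Gamma=\{0\}$.

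**Remark 4.4.** With $T=0$ and $x_1=1$, the conclusion fails for *every* admissible choice of $\alpha_n,\beta_n,\gamma_n,\lambda_n$ with $\liminf\alpha_n/\lambda_n>0$. Indeed, (4.1) shows that all $x_n$ are positive. Choose $M$ and $m$ with $\lambda_n\le M\alpha_n$ for $n\ge m$, and put $\tau=\min\{x_m,2/(1+M)\}>0$. If $n\ge m$ and $x_n\ge\tau$, then
$$x_{n+1}\ge\tau+\alpha_n\big(2-(1+M)\tau\big)\ge\tau.$$
So $x_n\not\to0$. Consequently, among parameter sequences for which $\alpha_n/\lambda_n$ has a limit in $[0,\infty]$, condition (vi) is necessary and sufficient for the conclusion to hold for all data satisfying the other hypotheses of Theorem 3.1.

## 5. Conclusion

The main theorem of [1] does not hold as printed. It becomes true once each $I-T_i$ is demiclosed at $0$ and $\alpha_n/\lambda_n\to0$, and neither assumption can be deleted. In this form it follows from inequality (3.2), one weak compactness argument and an induction.
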